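# Saturation of the elastic net under Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Summary.** The lasso selects at most $n$ of $p$ predictors, and the elastic net was designed to remove this limit. We determine how many predictors it can put to use. The predictors are Gaussian with arbitrary covariance and are scaled by non-random constants, and the benchmark is the best population predictor on $k$ variables. Suppose that $\log p\le n$ and that the signal-to-noise ratio is bounded below. Then the naïve elastic net gains asymptotically nothing over the benchmark once $k\gg n$, and the corrected elastic net with ridge parameter $\lambda_2$ gains nothing once $k\gg n(1+\lambda_2)$. No choice of tuning parameters, rescaling factor or convex loss gains anything once $k\gg\sqrt{np}$. The same ceiling holds for every non-random penalty that is separable, even, convex and zero only at the origin. An equicorrelated design shows that the levels $n(1+\lambda_2)$ and $\sqrt{np}$ are both sharp. In that design the corrected elastic net can be consistent while every naïve elastic net fit is asymptotically no better than zero.

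*Keywords*: Degrees of freedom; Elastic net; Lower bound; $p\gg n$ problem; Rescaling; Sparse approximation

## 1. Introduction and motivation

Let $\mathbf X$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows, and let $\mathbf y$ be the response. Write $\beta^*$ for the coefficients of the best linear predictor, normalized so that $\beta^{*\mathrm T}\Sigma\beta^*=1$. A coefficient vector $b$ has excess prediction error

$$R(b)=(b-\beta^*)^{\mathrm T}\Sigma(b-\beta^*),\tag{1}$$

so $R(0)=1$. Let $R_k$ be the smallest value of $R(b)$ among vectors with at most $k$ non-zero entries.

There is always a lasso solution with at most $n$ non-zero entries, and its error is at least $R_n$. This saturation is the first of three shortcomings of the lasso that led Zou and Hastie (2005) to the elastic net. In our normalization their two estimators are

$$\begin{aligned}\hat\beta(\text{naïve})&=\arg\min_b\{n^{-1}|\mathbf y-\mathbf Xb|^2+\lambda_2|b|^2+\lambda_1|b|_1\},\\ \hat\beta(\text{elastic net})&=(1+\lambda_2)\,\hat\beta(\text{naïve}).\end{aligned}\tag{2}$$

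Their lemma 1 shows that either estimator can select all $p$ variables. The factor $1+\lambda_2$ was introduced to undo double shrinkage, and was later dropped (Friedman *et al.*, 2010).

A method may select many variables without predicting any better than a small model could. We say that a method *saturates at level $m$* if, whatever $\Sigma$ and $\beta^*$ may be, its error is at least $R_k-o_P(1)$ whenever $k/m\to\infty$. Suppose that $\log p\le n$ and $|\mathbf y|^2=O_P(n)$, and that the predictors are scaled by non-random constants. We prove the following.

(a) The naïve elastic net saturates at level $n$, as the lasso does.

(b) The corrected elastic net saturates at level $n(1+\lambda_2)$.

(c) Every multiple of every elastic net fit, under any convex loss, saturates at level $\sqrt{np}$. This holds even if an oracle tunes the fit after seeing the data and $\beta^*$.

(d) The levels in (b) and (c) are attained by the corrected elastic net with $\lambda_1=0$.

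Thus it is the rescaling that carries the elastic net past $n$ variables, and it goes as far as any rescaling can.

The closest earlier results concern linear estimators. The risk of ridge regression is governed by effective dimensions of $\Sigma$ (Bartlett *et al.*, 2020; Tsigler and Bartlett, 2023), and such dimensions also control approximation by subsets of columns (Bach, 2013; Dereziński *et al.*, 2020). Kobak *et al.* (2020) found that a negative ridge parameter can be optimal. Freeman (2025) showed that inflating the minimum norm interpolator can reduce its risk, and that an inflated version of it can be consistent when the uninflated version is not. Ranade and Sahai (2026) studied a stylized spiked model in which good predictors in the span of the data must misfit the training set. The benefit of inflation in our example is of the same kind, and we do not claim it as new. Our contribution is the limit to that benefit, for all covariances and for non-linear estimators.

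Existing lower bounds for non-linear estimators concern specially constructed designs (Zhang *et al.*, 2017), isotropic designs (Celentano and Montanari, 2022) or sparse interpolators (Chatterji and Long, 2022). The exact theory of Celentano *et al.* (2023) treats the lasso with well-conditioned $\Sigma$. We borrow from that theory the idea of passing to a denoising problem with design $\Sigma^{1/2}$, but we place no condition on $\Sigma$. We know of no earlier bound of the form (b) or (c).

Section 2 states the lower bounds. Section 3 explains their mechanism and extends them to other penalties. Section 4 gives the matching example, and Section 5 discusses the assumptions. Proofs are in Appendix A.

## 2. Saturation

### 2.1. Definition

Throughout, $p\ge2$, $\Sigma$ is any positive semidefinite matrix and

$$N=n+\log p .$$

The letter $C$ denotes an absolute constant that may change between appearances. We omit the intercept, since centring the data amounts to replacing $n$ by $n-1$.

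Let $\mathcal E(\mathbf X)$ be the set of all $b$ that minimize

$$b'\mapsto t|b'|_1+\tfrac12\lambda|b'|^2-r^{\mathrm T}\mathbf Xb'\tag{3}$$

for some non-zero $r\in\mathbb R^n$ and some $t,\lambda\ge0$, not both zero. When $\lambda>0$ this says that

$$b_j=\lambda^{-1}(|\mathbf x_j^{\mathrm T}r|-t)_+\operatorname{sgn}(\mathbf x_j^{\mathrm T}r),$$

which is univariate soft thresholding with an arbitrary working response $r$.

The set $\mathcal E(\mathbf X)$ contains $0$ and is closed under positive scaling. By the optimality conditions, it contains both estimators (2) for every $(\lambda_1,\lambda_2)\ne(0,0)$, with $r$ proportional to the naïve residual. It still contains them if squared error is replaced by any finite convex function of $\mathbf Xb$. It also contains the whole row space of $\mathbf X$, and hence principal components regression and partial least squares. The response plays no part in the definition.

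### 2.2. A lower bound from the length of the fit

*Theorem 1.* With probability at least $1-\exp(-N)$, every $b\in\mathcal E(\mathbf X)$ and every $k\in\{1,\dots,p\}$ satisfy

$$R(b)\ge R_k-CR_k^{2/3}\Big\{\frac{m(b)}{k}\Big\}^{1/3},\qquad m(b)=N+\sqrt N\,|\mathbf Xb|.\tag{4}$$

The level at which a fit saturates is therefore controlled by the length of its vector of fitted values. To beat the best $k$-variable model by a fixed margin when $k\gg N$, a fit must have $|\mathbf Xb|$ at least of order $k/\sqrt N$. If $|\mathbf y|^2=O(N)$, its training error must then be far larger than that of the null model.

The naïve estimator cannot behave in this way. Its optimality conditions give $(\mathbf y-\mathbf X\hat\beta)^{\mathrm T}\mathbf X\hat\beta\ge0$, and so $|\mathbf X\hat\beta|\le|\mathbf y|$. Substituting into inequality (4) and using $R_k\le1$ yields claims (a) and (b).

*Corollary 1.* On the event of theorem 1, suppose that $|\mathbf y|\le\kappa\sqrt N$ with $\kappa\ge1$. Then, for all $k$ and all $(\lambda_1,\lambda_2)\neq(0,0)$,

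$$\begin{aligned}R\{\hat\beta(\text{naïve})\}&\ge R_k-C(\kappa N/k)^{1/3},\\ R\{\hat\beta(\text{elastic net})\}&\ge R_k-C\{\kappa(1+\lambda_2)N/k\}^{1/3}.\end{aligned}$$

### 2.3. The ceiling

Corollary 1 leaves open whether a very large rescaling factor could remove saturation altogether. It cannot, because a vector with small prediction error cannot have arbitrarily long fitted values.

*Theorem 2.* With probability at least $1-2\exp(-N)$, every $b\in\mathcal E(\mathbf X)$ with $s\ge1$ non-zero entries and every $k\in\{1,\dots,p\}$ satisfy

$$R(b)\ge R_k-CR_k^{5/6}\Big\{\frac{Ns\log(ep/s)}{k^2}\Big\}^{1/6}.\tag{5}$$

In particular, every $b\in\mathcal E(\mathbf X)$ satisfies

$$R_k\le 2R(b)+CNp/k^2 .\tag{6}$$

Since $s\log(ep/s)\le p$, inequality (5) gives claim (c). It also says that a fit with $s$ selected variables saturates at about the geometric mean of $n$ and $s$, apart from a logarithm. Inequality (6) is informative for small errors. If an elastic net fit has error $\delta>0$, then some model with $O\{\sqrt{Np/\delta}\}$ variables has error at most $3\delta$.

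### 2.4. Standardization by the sample

Non-random scaling of the predictors is absorbed into $\Sigma$. Zou and Hastie (2005) scale by sample standard deviations, which makes the penalty depend on the data. Let $\hat S=\operatorname{diag}(|\mathbf x_j|/\sqrt n)$.

*Proposition 1.* Suppose that $\Sigma$ has unit diagonal and $n\ge64\log p$. With probability at least $1-\exp(-N)-2/p$, inequality (4) holds for all $k$ and all $b$ such that

$$\hat Sb\in\mathcal E(\mathbf X\hat S^{-1})\qquad\text{and}\qquad|\mathbf Xb|\le n/(64\sqrt{\log p}).$$

Corollary 1 thus persists under sample standardization, for the naïve estimator if $\kappa^2\log p\le n/C$ and for the corrected one if $\kappa^2(1+\lambda_2)^2\log p\le n/C$. We prove theorem 2 only for non-random scaling.

## 3. General penalties

### 3.1. From degrees of freedom to variables

By a *penalty* we mean a function $f(b)=\sum_jf_j(b_j)$ in which each $f_j:\mathbb R\to[0,\infty)$ is even and convex with $f_j(0)=0$. Put $V=\Sigma^{1/2}$ and $\theta=V\beta^*$, so that $|\theta|=1$ and $R(b)=|Vb-\theta|^2$.

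Consider penalized least squares with the fixed design $V$ and a smooth, strongly convex penalty. Because the penalty is separable, the Jacobian of the fitted values has the form

$$A=VDV^{\mathrm T}(I+VDV^{\mathrm T})^{-1}\tag{7}$$

with $D$ diagonal. Its trace measures the degrees of freedom of the fit. The first lemma converts degrees of freedom into variables.

*Lemma 1.* If $D$ is diagonal with positive entries, then

$$\theta^{\mathrm T}(I-A)\theta\ge R_k\{1-\operatorname{tr}(A)/k\}.$$

This follows from the fact that $A$ is an average of projections onto subsets of columns, a determinantal identity found, for example, in Dereziński *et al.* (2020).

To use lemma 1 we need both the bias term $\theta^{\mathrm T}(I-A)\theta$ and the trace to be small. Both are derivatives of one function. For $g\sim N(0,I_p)$, define

$$j_f(\tau,\sigma;g)=\sup_b\{\sigma g^{\mathrm T}Vb-\tfrac12|Vb-\tau\theta|^2-f(b)\},\qquad J_f(\tau,\sigma)=E\,j_f(\tau,\sigma;g).$$

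Here $\tau$ is the strength of the signal and $\sigma$ is the noise level.

*Lemma 2.* Let $f$ be a penalty, let $0<\sigma_0<\sigma_1$ and put $\Omega_f=J_f(0,\sigma_1)-J_f(1,\sigma_0)$. Then

$$R_k\le\Omega_f\Big\{2+\frac{R_k}{k\sigma_0(\sigma_1-\sigma_0)}\Big\}.$$

Lemma 2 involves only values of $J_f$, so it can be applied to approximate minimizers. We show that the existence of an accurate fit to the random design forces $\Omega_f$ to be small for a suitable $f$. A good sparse model must then exist.

### 3.2. The general bound

A *chain* is a countable set of penalties that is totally ordered pointwise.

*Theorem 3.* Let $\mathcal F$ be a non-random union of $M$ chains and let $L\ge n+\log(Mp)$. Call $b$ an $\mathcal F$-fit if, for some unit vector $r\in\mathbb R^n$ and some $f\in\mathcal F$,

$$f(b')-r^{\mathrm T}\mathbf Xb'\ge f(b)-r^{\mathrm T}\mathbf Xb-\sqrt L\qquad\text{for all }b'.\tag{8}$$

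With probability at least $1-\exp(-L)$, every $\mathcal F$-fit $b$ and every $k\in\{1,\dots,p\}$ satisfy

$$R(b)\ge R_k-CR_k^{2/3}\Big(\frac{L+\sqrt L\,|\mathbf Xb|}{k}\Big)^{1/3}.$$

Theorem 1 follows by covering the elastic net penalties with polynomially many chains. A single chain gives the next result.

*Corollary 2.* Fix any penalty $f$, which may depend on $\Sigma$ and $\beta^*$. Theorems 1 and 2 remain true when $\mathcal E(\mathbf X)$ is replaced by the set of $b$ such that $\mathbf X^{\mathrm T}r\in\partial f(b)$ for some $r\ne0$.

If $f$ vanishes only at the origin, this set contains every non-zero estimate that minimizes a finite convex loss in $\mathbf Xb$ plus a positive multiple of $f$. A non-random rescaling by $c$ is covered too, because $f(\cdot/c)$ is again a penalty. Thus bridge penalties with exponent at least 1, and non-random weights on the variables, face the same ceiling $\sqrt{np}$.

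## 4. An equicorrelated example

Fix $\lambda_2>0$ and put $K=n\lambda_2$. Let the predictors have unit variances and common correlation

$$\rho=1/(1+K).$$

Let $\beta^*$ have equal positive entries, and let $\mathbf y=\mathbf X\beta^*+\varepsilon$. The errors $\varepsilon_i$ are independent $N(0,\sigma_\varepsilon^2)$ with $\sigma_\varepsilon\le1$, and are independent of $\mathbf X$. Each predictor is a weak measurement of one common factor. The correlation is chosen so that multiplication by $1+\lambda_2$ cancels the shrinkage of that factor.

*Theorem 4.* In this model the following statements hold.

(a) For $1\le k\le p$,
$$R_k=\Big(1-\frac kp\Big)\frac{K}{K+k}.$$

(b) If $p\ge Cn$ and $1\le u\le n/C$, then with probability at least $1-C\exp(-u)$ the corrected elastic net with parameters $(0,\lambda_2)$ satisfies
$$R\{\hat\beta(\text{elastic net})\}\le C\Big\{\frac un+\frac{(1+\lambda_2)^2n}{p}\Big\}.$$

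(c) If $CN\le K\le\sqrt{Np}$, then with probability at least $1-2\exp(-N)$ every $b\in\mathcal E(\mathbf X)$ satisfies
$$R(b)\ge K^2/(CNp).$$

Let $n\to\infty$ with $\log p\le n$, $\lambda_2\to\infty$ and $n\lambda_2^2/p\to0$. By part (b) the corrected elastic net is consistent. By part (a), $R_k\to1$ for every $k=o(n\lambda_2)$, so the level $n(1+\lambda_2)$ cannot be lowered. Since $n\lambda_2$ may be any diverging multiple of $n$ that is $o(\sqrt{np})$, the level $\sqrt{np}$ cannot be lowered either. This proves claim (d).

In the same limit, corollary 1 with $k=\lceil n\sqrt{\lambda_2}\rceil$ shows that every naïve fit has error at least $1-o_P(1)$. This includes the lasso and ridge regression under any tuning.

The rate in inequality (6) is also attained. Suppose that $\log p\le n$, that $p$ and $u$ are as in part (b), and that

$$\max(C,\sqrt{up}/n)\le\lambda_2\le\sqrt{p/n}.$$

Then parts (b) and (c) are both of order $n\lambda_2^2/p$. The corrected elastic net is therefore within a constant factor of the best member of $\mathcal E(\mathbf X)$.

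For a concrete case take $\rho=1/(1+\sqrt p)$ and $C\le n\le\sqrt p$. The corrected elastic net with $\lambda_2=\sqrt p/n$ has error $O_P(1/n)$, uniformly in $p$. The naïve elastic net has error at least $1-o_P(1)$ whenever $p\to\infty$ and $n=o(\sqrt p)$.

## 5. Discussion

For Gaussian predictors with non-random scaling, $\log p\le n$ and signal-to-noise ratio bounded below, the elastic net moves the saturation level from $n$ to

$$\min\{n(1+\lambda_2),\sqrt{np}\}.$$

Larger rescaling factors, other convex losses and other fixed penalties of the kind in Section 3 cannot move it beyond $\sqrt{np}$.

The Gaussian assumption cannot be weakened to a sub-Gaussian one. In the design of Section 4, keep the component of each row along $(1,\dots,1)$. Multiply the remaining component by $0$ or $\sqrt2$ with equal probability, independently for each row. The covariance is unchanged. With probability $1-2^{-n}$ some row is proportional to $\beta^*$, and then $\beta^*\in\mathcal E(\mathbf X)$. This fit has error 0 and fitted values of length about $\sqrt n$, although $R_k$ is near 1 for all $k\ll\min(K,p)$.

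Our benchmark is an oracle. The theorems show that a good small model exists, and do not say that it can be found from $n$ observations. They also leave untouched the case for the elastic net that rests on grouping and interpretation. We have not optimized the constants or the exponents $1/3$ and $1/6$. Whether the ceiling holds under sample standardization for all $p$, and whether it holds for non-separable symmetric penalties, remain open.

## Appendix A: Proofs

Write $\mathbf X=ZV$, where $Z$ is an $n\times p$ matrix of independent standard normal variables. We use the following standard facts (Boucheron *et al.*, 2013; Vershynin, 2018).

(i) A 1-Lipschitz function $\phi$ of a standard normal vector satisfies $E\exp\{x(\phi-E\phi)\}\le\exp(x^2/2)$ for all real $x$. Hence its variance is at most 1, and each of its tails beyond $x>0$ has probability at most $\exp(-x^2/2)$.

(ii) An $a\times b$ standard normal matrix has norm at most $\sqrt a+\sqrt b+x$, except with probability $\exp(-x^2/2)$. If $a\ge b$, its least singular value is at least $\sqrt a-\sqrt b-x$, except with the same probability.

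(iii) If a continuous process on the unit sphere of $\mathbb R^n$ satisfies $E\exp\{x(Y_r-Y_{r'})\}\le\exp(x^2|r-r'|^2/2)$ for all real $x$, then $E\sup_r(Y_{r_0}-Y_r)\le C_0\sqrt n$ for an absolute constant $C_0$. This is Dudley's inequality.

### A.1. Proof of lemma 1

Put $U=VD^{1/2}$ and $G=UU^{\mathrm T}$. The Cauchy–Binet formula gives

$$\det(I+G)=\sum_S\det(U_S^{\mathrm T}U_S),$$

where the sum is over subsets of columns. Draw $S$ with probability proportional to its term in this sum. Let $P_S$ be the projection onto the span of the columns of $V$ in $S$.

Append a column $w$ to $U$, apply the formula again and subtract. This gives

$$\det(I+G+ww^{\mathrm T})-\det(I+G)=\sum_S\det(U_S^{\mathrm T}U_S)\,w^{\mathrm T}(I-P_S)w .$$

The left-hand side equals $\det(I+G)\,w^{\mathrm T}(I-A)w$. Since $w$ is arbitrary, $EP_S=A$. The selected columns are almost surely linearly independent, so $E|S|=\operatorname{tr}(A)$.

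Finally, $\theta^{\mathrm T}(I-P_S)\theta\ge R_k(1-|S|/k)$ for every $S$. This follows from the definition of $R_k$ if $|S|\le k$, and the right-hand side is non-positive otherwise. Take expectations.

### A.2. Proof of lemma 2

First suppose that each $f_j$ is even and smooth, with $f_j''$ bounded below by a positive constant. We do not need $f_j(0)=0$ for this step. Let

$$\Psi(w)=\max_b\{w^{\mathrm T}Vb-\tfrac12|Vb|^2-f(b)\},$$

and let $b(w)$ be the maximizer. The function $\Psi$ is even and convex, with gradient $Vb(w)$. Differentiating the equation $V^{\mathrm T}w=V^{\mathrm T}Vb+\nabla f(b)$ shows that its Hessian is

$$A(w)=V(V^{\mathrm T}V+D^{-1})^{-1}V^{\mathrm T},\qquad D^{-1}=\operatorname{diag}[f_j''\{b_j(w)\}].$$

This has the form (7), and $0\preceq A(w)\preceq I$.

Write $J=J_f$. We have $J(\tau,\sigma)=E\Psi(\tau\theta+\sigma g)-\tau^2/2$. Differentiation and Gaussian integration by parts give

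$$-\partial_\tau^2J=E\,\theta^{\mathrm T}(I-A)\theta\ge0,\qquad\partial_\sigma J=\sigma E\operatorname{tr}(A)\ge0,$$

where $A=A(\tau\theta+\sigma g)$. By lemma 1,

$$R_k\le-\partial_\tau^2J(\tau,\sigma_0)+\frac{R_k}{k\sigma_0}\,\partial_\sigma J(\tau,\sigma_0).\tag{9}$$

The function $J$ is even and concave in $\tau$, and so is non-increasing for $\tau\ge0$. It is convex and non-decreasing in $\sigma\ge0$. Its values on $[0,1]\times[\sigma_0,\sigma_1]$ therefore lie between $J(1,\sigma_0)$ and $J(0,\sigma_1)$. It follows that, for $0\le\tau\le1$,

$$\partial_\sigma J(\tau,\sigma_0)\le\frac{J(\tau,\sigma_1)-J(\tau,\sigma_0)}{\sigma_1-\sigma_0}\le\frac{\Omega_f}{\sigma_1-\sigma_0}.$$

Since $\partial_\tau J(0,\sigma_0)=0$, we also have

$$-\int_0^12(1-\tau)\,\partial_\tau^2J(\tau,\sigma_0)\,d\tau=2\{J(0,\sigma_0)-J(1,\sigma_0)\}\le2\Omega_f .$$

Integrating inequality (9) against the density $2(1-\tau)$ proves the lemma in the smooth case.

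For a general penalty put $f_j^\epsilon(x)=Ef_j(x+\epsilon\xi)+\epsilon x^2$, where $\xi$ has a smooth, even, compactly supported density. The smooth case applies to $f^\epsilon$. Moreover $f^\epsilon\ge f$ by Jensen's inequality, and $f^\epsilon\to f$ pointwise as $\epsilon\to0$. Hence $j_{f^\epsilon}\to j_f$ pointwise. Since

$$-\tau^2/2-f^\epsilon(0)\le j_{f^\epsilon}\le|\tau\theta+\sigma g|^2/2,$$

dominated convergence completes the proof.

### A.3. A uniform bound over working responses

The next lemma is a form of Gordon's (1988) escape theorem. The argument for the increments is due to Schechtman (2006).

*Lemma 3.* If $\phi:\mathbb R^p\to\mathbb R$ is 1-Lipschitz and $x>0$, then

$$P\Big\{\inf_{|r|=1}\phi(Z^{\mathrm T}r)<E\phi(g)-C_0\sqrt n-x\Big\}\le\exp(-x^2/2).$$

*Proof.* For unit vectors $r$ and $r'$, the vectors $Z^{\mathrm T}(r+r')$ and $Z^{\mathrm T}(r-r')$ are independent. Conditionally on $Z^{\mathrm T}(r+r')/2=a$, the difference $\phi(Z^{\mathrm T}r)-\phi(Z^{\mathrm T}r')$ is distributed as

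$$\phi(a+|r-r'|g/2)-\phi(a-|r-r'|g/2).$$

This is an odd function of $g$ with Lipschitz constant at most $|r-r'|$. Facts (i) and (iii) show that the infimum has mean at least $E\phi(g)-C_0\sqrt n$. The infimum is a 1-Lipschitz function of $Z$, so fact (i) gives the result. $\square$

### A.4. Proof of theorem 3

We may assume that $\mathcal F$ is finite, because the event of failure is an increasing union of the corresponding events for finite subfamilies. Put $C_2=C_0+3$ and $C_1=9+4C_2+C_2^2$.

#### A.4.1. Choice of noise levels

Fix integers $k\le p$ and $m$ with $L\le m\le kR_k$. Define

$$\eta=\Big(\frac m{kR_k}\Big)^{1/3},\qquad Q=\frac m{\sqrt L},\qquad\sigma_1=\frac{\eta R_k}{\sqrt L},\qquad\sigma_0=\sigma_1-\frac{\eta R_k}{2Q}.$$

Then $\eta\le1$. Also $Q\ge\sqrt L$, so $\sigma_0\ge\sigma_1/2$. Therefore

$$\frac{R_k}{k\sigma_0(\sigma_1-\sigma_0)}\le\frac{4m}{k\eta^2R_k}=4\eta .$$

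By lemma 2, every penalty $f$ satisfies

$$2\Omega_f\ge R_k/(1+2\eta)\ge(1-2\eta)R_k.\tag{10}$$

#### A.4.2. Grouping the penalties

For every penalty $f$ we have $0\le J_{\sigma_1f}(0,\sigma_1)\le\sigma_1^2p/2$. Split each chain into at most $p$ groups according to the integer part of $J_{\sigma_1f}(0,\sigma_1)/\sigma_1^2$. Each group has a least member $f^-$ and a greatest member $f^+$, and

$$J_{\sigma_1f^-}(0,\sigma_1)\le J_{\sigma_1f^+}(0,\sigma_1)+\sigma_1^2.\tag{11}$$

For a given group, let $T$ be the set of $a\in\mathbb R^p$ for which there are a member $f$ of the group and a vector $b$ with

$$\begin{gathered}R(b)\le(1-C_1\eta)R_k,\qquad a^{\mathrm T}Vb\le Q,\\ f(b')-a^{\mathrm T}Vb'\ge f(b)-a^{\mathrm T}Vb-\sqrt L\quad\text{for all }b'.\end{gathered}\tag{12}$$

The set $T$ is non-random. If it is non-empty, let $\phi$ denote the distance to $T$. We claim that

$$E\phi(g)>C_2\sqrt L.\tag{13}$$

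#### A.4.3. Proof of the claim

Take any $g\in\mathbb R^p$ and any $a\in T$, with $f$ and $b$ as in conditions (12). Put $w=a-g$ and $\mu=Vb$. Then $|\mu|\le2$, because $R(b)\le1$.

Using $f^+\ge f$ and the last of conditions (12),

$$\begin{aligned}j_{\sigma_1f^+}(0,\sigma_1;g)&\le\sup_{b'}\{-\sigma_1w^{\mathrm T}Vb'-\tfrac12|Vb'|^2\}+\sigma_1\{a^{\mathrm T}\mu-f(b)+\sqrt L\}\\&\le\tfrac12\sigma_1^2|w|^2+\sigma_1\{a^{\mathrm T}\mu-f(b)+\sqrt L\}.\end{aligned}$$

Using $f^-\le f$ and evaluating the supremum at $b$,

$$j_{\sigma_1f^-}(1,\sigma_0;g)\ge\sigma_0(a-w)^{\mathrm T}\mu-\tfrac12R(b)-\sigma_1f(b).$$

The terms in $f(b)$ cancel when we subtract. Hence

$$\begin{aligned}&j_{\sigma_1f^+}(0,\sigma_1;g)-j_{\sigma_1f^-}(1,\sigma_0;g)\\&\qquad\le\tfrac12(1-C_1\eta)R_k+(\sigma_1-\sigma_0)Q+\sigma_1\sqrt L+2\sigma_1|w|+\tfrac12\sigma_1^2|w|^2 .\end{aligned}$$

The left-hand side does not depend on $a$, so we may replace $|w|$ by $\phi(g)$. Also $(\sigma_1-\sigma_0)Q+\sigma_1\sqrt L=3\eta R_k/2$. Take expectations, and use inequality (11) and $\operatorname{var}\{\phi(g)\}\le1$. We obtain

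$$2\Omega_{\sigma_1f^-}\le(1-C_1\eta)R_k+3\eta R_k+4\sigma_1E\phi+\sigma_1^2\{(E\phi)^2+3\}.$$

Suppose that $E\phi\le C_2\sqrt L$. Since $\sigma_1\sqrt L=\eta R_k\le1$ and $L\ge1$, the right-hand side is at most

$$(1-C_1\eta)R_k+(6+4C_2+C_2^2)\eta R_k=(1-3\eta)R_k .$$

This contradicts inequality (10), and proves claim (13).

#### A.4.4. Conclusion

By claim (13) and lemma 3 with $x=3\sqrt L$, the probability that $Z^{\mathrm T}r\in T$ for some unit $r$ is at most $\exp(-9L/2)$. There are at most $Mp^3\le\exp(3L)$ choices of $k$, $m$ and group. So, with probability at least $1-\exp(-L)$, no vector $Z^{\mathrm T}r$ with $|r|=1$ lies in any of the sets $T$.

On this event let $b$ be an $\mathcal F$-fit, with $r$ and $f$ as in condition (8). Given $k$, put $m=\lceil L+\sqrt L|\mathbf Xb|\rceil$, which is at most $2(L+\sqrt L|\mathbf Xb|)$. If $m>kR_k$, the asserted lower bound is non-positive for $C\ge2$.

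Otherwise put $a=Z^{\mathrm T}r$. Then $a^{\mathrm T}Vb=r^{\mathrm T}\mathbf Xb\le|\mathbf Xb|\le Q$, and the last of conditions (12) is condition (8). Since $a$ lies in none of the sets $T$, the first of conditions (12) fails. Thus

$$R(b)>(1-C_1\eta)R_k=R_k-C_1R_k^{2/3}(m/k)^{1/3},$$

which proves the theorem.

### A.5. Proof of theorem 1 and proposition 1

Let $\ell=180p^2$, and let $\mathcal F$ consist of the penalties

$$\alpha|\gamma b|_1+\tfrac12\alpha'|\gamma b|^2,\qquad\alpha,\alpha'\in\{0,1/\ell,\dots,1\},\quad\gamma>0\text{ rational}.$$

Each pair $(\alpha,\alpha')$ gives a chain. Hence $M\le(181p^2)^2$, and theorem 3 applies with $L=12N$.

We need a rounding property. Let $f=t|\cdot|_1+\lambda|\cdot|^2/2$ be non-zero, and suppose that $f(b)\le9p$. Then there is $\tilde f\in\mathcal F$ with

$$\tilde f\ge f\quad\text{everywhere},\qquad\tilde f(b)\le f(b)+1.\tag{14}$$

To see this put $\gamma_0=\max(t,\sqrt\lambda)$, so that $\gamma_0|b|\le9p$. Choose a rational $\gamma\in[\gamma_0,2\gamma_0]$, and round $t/\gamma$ and $\lambda/\gamma^2$ up to multiples of $1/\ell$. The value at $b$ increases by at most $(18p^{3/2}+162p^2)/\ell\le1$.

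If $|\mathbf Xb|>p$, the right-hand side of inequality (4) is non-positive for $C\ge1$. We therefore assume that $|\mathbf Xb|\le p$.

For theorem 1, let $b$ minimize criterion (3), rescaled so that $|r|=1$, and let $f$ be its penalty. Comparison with $b'=0$ gives $f(b)\le r^{\mathrm T}\mathbf Xb\le p$. By property (14), condition (8) holds for $\tilde f$, with 1 in place of $\sqrt L$. So $b$ is an $\mathcal F$-fit, and theorem 3 gives inequality (4).

For proposition 1, put $\omega=4\sqrt{\log(p)/n}\le\frac12$. By fact (i), all diagonal entries of $\hat S$ lie in $[1-\omega,1+\omega]$ with probability at least $1-2/p$. The vector $b$ minimizes $f(\hat Sb')-r^{\mathrm T}\mathbf Xb'$ for some unit $r$ and some elastic net penalty $f$. In particular $f(\hat Sb)\le|\mathbf Xb|$.

The elastic net penalty $f^\omega(b')=f\{(1+\omega)b'\}$ is at least $f(\hat Sb')$ everywhere. At $b$ it satisfies

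$$f^\omega(b)\le\Big(\frac{1+\omega}{1-\omega}\Big)^2f(\hat Sb)\le(1+16\omega)f(\hat Sb)\le9p .$$

Apply property (14) to $f^\omega$. Condition (8) then holds with an error of at most

$$16\omega|\mathbf Xb|+1\le\sqrt n+1\le\sqrt L,$$

and theorem 3 applies again.

### A.6. Proof of theorem 2

Put $h_s=s\log(ep/s)$, so that $s\le h_s\le p$. For a set $S$ of size $s$, apply fact (ii) to the restriction of $Z$ to the span of $\theta$ and the columns of $V$ in $S$. This subspace has dimension at most $s+1$, and we take $x^2=2N+4h_s$.

There are at most $\exp(h_s)$ such sets, so the total probability of failure is at most $\exp(-N)\sum_{s\ge1}\exp(-s)$. Apply fact (ii) also to $Z\theta$, with $x^2=2N+2$. With probability at least $1-\exp(-N)$, every $b$ with $s\ge1$ non-zero entries then satisfies

$$|\mathbf Xb|\le|Z\theta|+|Z(Vb-\theta)|\le C\sqrt N+C\sqrt{(N+h_s)R(b)}.\tag{15}$$

Work on the intersection of this event with that of theorem 1. Inequality (5) is trivial if $R(b)\ge R_k$, so we may assume that $R(b)<R_k$. This forces $k<s\le h_s$. Put

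$$\chi=Nh_s/(k^2R_k).$$

Inequality (5) is also trivial if $\chi>1$. If $\chi\le1$, then $Nh_s\le k^2\le h_s^2$, and so $N\le h_s$. By inequality (15),

$$\frac{m(b)}{kR_k}\le C\Big(\frac N{kR_k}+\sqrt\chi\Big)\le C(\chi+\sqrt\chi)\le2C\sqrt\chi .$$

Theorem 1 now gives $R(b)\ge R_k(1-C\chi^{1/6})$, which is inequality (5).

By Young's inequality, $CR_k^{5/6}(Np/k^2)^{1/6}\le R_k/2+C'Np/k^2$ for an absolute constant $C'$. This gives inequality (6) for $b\neq0$, and the case $b=0$ is immediate.

### A.7. Proof of corollary 2

Take the chain $\{\gamma f:\gamma>0\text{ rational}\}$ and $L=N$. Suppose that $\mathbf X^{\mathrm T}r\in\partial f(b)$ with $r\neq0$. Choose a rational $\gamma\ge1/|r|$ with $(\gamma-1/|r|)f(b)\le1$. Then condition (8) holds for $r/|r|$ and $\gamma f$, so theorem 3 gives inequality (4). Appendix A.6 used no property of $\mathcal E(\mathbf X)$ other than that inequality.

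### A.8. Proof of theorem 4

Let $v=p^{-1/2}(1,\dots,1)^{\mathrm T}$. The matrix $\Sigma$ has eigenvalue

$$d=1+(p-1)\rho=(K+p)/(K+1)$$

along $v$, and eigenvalue $1-\rho$ on the orthogonal complement. Also $\beta^*=v/\sqrt d$.

#### A.8.1. Part (a)

Each predictor has covariance $\sqrt{d/p}$ with the signal. Any $k$ predictors therefore explain the variance

$$\frac dp\cdot\frac k{1+(k-1)\rho}=\frac{k(K+p)}{p(K+k)}.$$

Subtracting this from 1 gives $R_k$.

#### A.8.2. Part (b)

Put $z=\mathbf X\beta^*\sim N(0,I_n)$. In an orthonormal basis that begins with $v$, we have $\mathbf X=(\sqrt d\,z,\ \sqrt{1-\rho}\,W)$. Here $W$ is an $n\times(p-1)$ standard normal matrix independent of $z$. Define

$$B=(1-\rho)WW^{\mathrm T}+KI,\qquad q=(B+dzz^{\mathrm T})^{-1}\mathbf y .$$

The estimator is $\hat\beta=(1+\lambda_2)\mathbf X^{\mathrm T}q$, and

$$R(\hat\beta)=\{(1+\lambda_2)d\,z^{\mathrm T}q-1\}^2+(1+\lambda_2)^2(1-\rho)^2|W^{\mathrm T}q|^2.\tag{16}$$

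The choice of $\rho$ gives $(1-\rho)(p-1)+K=Kd$, so $EB=KdI$. Put $H=KdB^{-1}$. By fact (ii), with probability at least $1-2\exp(-n)$,

$$\|H^{-1}-I\|\le\|WW^{\mathrm T}/(p-1)-I\|\le C'\sqrt{n/p}.$$

Here and below $C'$ is an absolute constant that does not depend on the constant $C$ in the hypotheses. By Bernstein's inequality, each of

$$|z|^2/n-1,\qquad z^{\mathrm T}\mathbf y/n-1,\qquad|\mathbf y|^2/n-(1+\sigma_\varepsilon^2)$$

is at most $C'\sqrt{u/n}$ in absolute value, except with probability $2\exp(-u)$.

Put $A_1=z^{\mathrm T}H\mathbf y/n$ and $A_2=z^{\mathrm T}Hz/n$. If $C$ is large enough, then on these events $\|H\|\le2$, $|\mathbf y|^2\le3n$ and

$$\max(|A_1-1|,|A_2-1|)\le\zeta:=C'(\sqrt{u/n}+\sqrt{n/p})\le\tfrac12 .$$

The Sherman–Morrison formula gives $d\,z^{\mathrm T}q=A_1/(\lambda_2+A_2)$. Hence

$$|(1+\lambda_2)d\,z^{\mathrm T}q-1|=\frac{|(1+\lambda_2)(A_1-1)-(A_2-1)|}{\lambda_2+A_2}\le4\zeta .$$

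For the second term of equation (16),

$$(1-\rho)^2|W^{\mathrm T}q|^2\le(1-\rho)\,q^{\mathrm T}(B+dzz^{\mathrm T})q\le(1-\rho)\,\mathbf y^{\mathrm T}B^{-1}\mathbf y\le\frac{6n(1-\rho)}{Kd}\le\frac{6n}{p-1}.$$

Substituting both bounds into equation (16) proves part (b).

#### A.8.3. Part (c)

Let $C_3\ge1$ be the constant in inequality (6), and suppose that $32C_3N\le K\le\sqrt{Np}$. Put $k=\lceil8C_3Np/K\rceil$. Then

$$K\le k\le16C_3Np/K\le p/2,$$

so $R_k\ge K/(4k)$ by part (a). Also $C_3Np/k^2\le K/(8k)$. On the event of theorem 2, inequality (6) therefore gives

$$R(b)\ge\frac K{16k}\ge\frac{K^2}{256\,C_3Np}\qquad\text{for every }b\in\mathcal E(\mathbf X).$$

## References

Bach, F. (2013) Sharp analysis of low-rank kernel matrix approximations. In *Proc. 26th Conf. Learning Theory*, pp. 185–209.

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020) Benign overfitting in linear regression. *Proc. Natn. Acad. Sci. USA*, **117**, 30063–30070.

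Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford: Oxford University Press.

Celentano, M. and Montanari, A. (2022) Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, **50**, 170–196.

Celentano, M., Montanari, A. and Wei, Y. (2023) The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, **51**, 2194–2220.

Chatterji, N. S. and Long, P. M. (2022) Foolish crowds support benign overfitting. *J. Mach. Learn. Res.*, **23**. (arXiv:2110.02914.)

Dereziński, M., Khanna, R. and Mahoney, M. W. (2020) Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Adv. Neurl Inform. Process. Syst.*, **33**. (arXiv:2002.09073.)

Freeman, J. (2025) Shrinkage to infinity: reducing test error by inflating the minimum norm interpolator in linear models. *Preprint* arXiv:2510.19206.

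Friedman, J., Hastie, T. and Tibshirani, R. (2010) Regularization paths for generalized linear models via coordinate descent. *J. Statist. Softwr.*, **33**, 1–22.

Gordon, Y. (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lect. Notes Math.*, **1317**, 84–106.

Kobak, D., Lomond, J. and Sanchez, B. (2020) The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *J. Mach. Learn. Res.*, **21**, no. 169.

Ranade, G. and Sahai, A. (2026) The fourth quadrant: a stylized view of benign misfitting. *Preprint* arXiv:2608.01032.

Schechtman, G. (2006) Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.*, **200**, 125–135.

Tsigler, A. and Bartlett, P. L. (2023) Benign overfitting in ridge regression. *J. Mach. Learn. Res.*, **24**, no. 123.

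Vershynin, R. (2018) *High-dimensional Probability*. Cambridge: Cambridge University Press.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017) Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*, **11**, 752–799.

Zou, H. and Hastie, T. (2005) Regularization and variable selection via the elastic net. *J. R. Statist. Soc.* B, **67**, 301–320.
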